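# Occam's razor cuts no deeper: the quantum ε-machine has minimal entropy for almost all large Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum model can reproduce a stochastic process with less memory entropy than the best classical predictor. Which quantum model needs the least is known only in special cases. The original construction, the quantum ε-machine, can be beaten by adding phases, and such improvements were expected to become more common as processes grow. We prove the opposite for dense first-order Markov chains. Draw an $n\times n$ transition matrix uniformly at random. With probability tending to one as $n\to\infty$, the quantum ε-machine has exactly the least entropy among all exact quantum models of one copy of the chain. It is the only minimizer up to isometry, even if mixed memory states and infinite dimension are allowed. Its entropy is $(1-\pi/4)\ln n+O(1)$. Every classical model, including those with hidden states, needs $\ln n-O(1)$, while the information that the past carries about the future stays bounded.

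## Introduction

A model that remembers little about the past and still predicts correctly shows that a process is simple. To show that a process is complex, one must rule out every smaller model. Computational mechanics does both for classical predictors: the ε-machine is explicit and provably minimal, so its entropy $C_\mu$ is a property of the process itself [1].

Gu, Wiesner, Rieper and Vedral showed that quantum mechanics lowers this minimum [2]. Their quantum ε-machine stores square roots of transition probabilities as amplitudes. Its entropy $C_q$ is below $C_\mu$ unless the classical model is already *ideal*, meaning that $C_\mu$ equals the mutual information $\mathbf E$ between past and future. They closed by observing that their own model still stores more than $\mathbf E$. They asked whether better quantum models would remove the excess, or whether quantum theory forces it.

Later constructions improve on theirs for processes with longer memory, and coincide with it for Markov chains [3,4]. Optimality has been proved for two-state chains and some other specific examples [5–7]. The usual argument shows that the overlaps between memory states are as large as possible. With three or more states this is not enough, because smaller overlaps can give lower entropy [8]. Indeed, no single quantum model need minimize all measures of memory [9], and Liu et al. found three-state chains for which complex phases lower $C_q$ [10]. Such chains were rare in their numerical survey. They expected phase enhancements to become more typical in larger processes, since the number of adjustable phases grows quadratically.

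In this article we solve the minimization for typical large Markov chains with independent positive transition weights. With probability tending to one, no phases, mixed states or extra dimensions lower the entropy at all. The construction of Ref. [2] is then the unique simplest exact model of the chain, and its entropy is the true quantum counterpart of $C_\mu$. For the uniform ensemble, quantum mechanics removes a fraction $\pi/4$ of the classical memory in the limit. What remains grows without bound and cannot be removed, although $\mathbf E$ stays below half a nat.

## Results

**Models and their memory.** Consider a stationary Markov chain on $\{1,\dots,n\}$ with transition probabilities $T_{xy}$ and stationary law $p_x$. Logarithms are natural.

A *quantum model* assigns to each past $\overleftarrow x$ a density operator $\rho(\overleftarrow x)$ on a separable Hilbert space. A fixed procedure acting on this state generates the future with exactly the right conditional law. The entropy of the model is $-\mathrm{Tr}\,\rho\ln\rho$, where $\rho$ is the average memory state.

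Our lower bound uses only the first output. Let $\rho_x$ be the average memory state over pasts ending in $x$. The first output defines a measurement $\{F_y\}$, and
$$\mathrm{Tr}(\rho_xF_y)=T_{xy},\qquad \rho=\sum_xp_x\rho_x. \tag{1}$$
We do not assume that the states are pure, that the dynamics is unitary, or that the memory depends only on the last symbol. Hidden quantum Markov generators are included, by conditioning their memory on the observed past.

A *classical model* is a countably valued random variable, given which past and future are independent. This includes hidden Markov generators, which can have less entropy than the ε-machine [11].

**The quantum ε-machine.** For a Markov chain, the memory states of Ref. [2] are, up to an isometry,
$$|S_x\rangle=\sum_y\sqrt{T_{xy}}\,|y\rangle. \tag{2}$$
The machine measures $y$, outputs it, and prepares $|S_y\rangle$. We write $C_q$ for the entropy of $\sum_xp_x|S_x\rangle\langle S_x|$.

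**Typical Markov chains.** Let $r$ be a nonconstant, almost surely positive random variable with $\mathbb Er^2=1$. Assume that it is a Lipschitz function of a finite-dimensional standard Gaussian vector. Take independent copies $r_{xy}$ and set
$$T_{xy}=\frac{r_{xy}^2}{\sum_{y'}r_{xy'}^2},\qquad m=\mathbb Er,\qquad v=1-m^2. \tag{3}$$
The law of $r$ is fixed as $n$ grows. If $r$ is the modulus of a complex Gaussian, then $r^2$ is exponential and $T$ is uniformly distributed over all stochastic matrices. We call this the *uniform ensemble*. It has $m^2=\pi/4$.

**Why phases do not help.** The average state of the machine (2) has one eigenvalue close to $m^2$. The remaining weight $v$ is spread over eigenvalues of size $O(1/n)$. A better model could try to gather this weight into a few large eigenvalues, or to rearrange it among the small ones.

The first strategy fails because the small eigenvalues encode the $n^2$ independent fluctuations of the $r_{xy}$, which a low-rank operator cannot follow. The second has a price. Any nontrivial change of model lowers the top eigenvalue by some $\kappa>0$. For small $\kappa$ this costs about $\kappa L$ in entropy, where $L=\ln\min(1/\kappa,n)$, while the small eigenvalues return only $O(\kappa\sqrt L)$. For larger $\kappa$ we show that they return nothing in the limit. Made precise, these observations give our main result.

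*Theorem 1.* Draw a Markov chain from the ensemble (3). With probability tending to one as $n\to\infty$, every quantum model of this chain has entropy at least $C_q$. Equality holds if and only if, up to an isometry, the model assigns $|S_x\rangle\langle S_x|$ to almost every past ending in $x$.

The inequality has no error term, and the competing model may be chosen with full knowledge of $T$. The proof also shows that $C_q$ is the entanglement of purification [12] of the classical state $\sum p_xT_{xy}|xy\rangle\langle xy|$.

**How much is saved.** Write $h_2$ for the binary entropy.

*Theorem 2.* In the ensemble (3), with errors tending to zero in probability,
$$C_\mu=\ln n+o(1),\qquad C_q=v\ln n+h_2(v)-\frac v2+o(1),\qquad \mathbf E=\mathbb E[r^2\ln r^2]+o(1).$$
In the uniform ensemble, with probability tending to one, every classical model has entropy at least $\ln n-O(1)$.

The leading term of $C_q$ agrees with the reduced volume law that Grover and Fisher found for random positive wavefunctions [13]. Theorem 1 turns this entropy of one particular state into a minimum over all models.

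**A concrete example: the uniformly random chain.** For a uniformly random transition matrix, the two theorems give the following values in nats.

| Quantity | Value as $n\to\infty$ |
|---|---|
| Best classical model | $\ln n-O(1)$ |
| Best quantum model | $(1-\pi/4)\ln n+0.412\ldots+o(1)$ |
| Excess entropy $\mathbf E$ | $0.422\ldots+o(1)$ |

The last constant is one minus Euler's constant. The best quantum model asymptotically keeps about $21.5\%$ of the classical memory. The predictive share of what it keeps, $\mathbf E/C_q$, tends to zero.

## Discussion

Ref. [2] left two explanations for the gap between $C_q$ and $\mathbf E$: an imperfect construction, or a limit of quantum theory. For almost all large Markov chains the second explanation accounts for the entire gap. For these chains, the quantum memory cost is found by diagonalizing one $n\times n$ matrix.

The result also reverses the expectation of Ref. [10], as far as entropy and these ensembles are concerned. The probability that any phase enhancement exists tends to zero. We make no claim about the reductions of Hilbert space dimension also studied there.

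The theorem is asymptotic, and we give no numerical bound on how large $n$ must be. It does not cover sparse chains or longer memory. It concerns one copy of the process, which is the setting in which $C_q$ is defined. The entanglement of purification is not additive in general [14], so whether joint simulation of many copies of a typical chain can do better is a separate question.

## Methods

**Conventions and standard tools.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Euclidean or Hilbert–Schmidt norm, and $\langle X,Y\rangle=\mathrm{Re}\,\mathrm{Tr}X^\dagger Y$. The all-ones vector and matrix are $\mathbf 1$ and $J$. Positive constants $c,C$ depend only on the law of $r$ and may change between lines. "With high probability" (whp) means with probability tending to one. All error terms are uniform over the competing models.

Besides Bernstein's inequality and the singular value inequalities of Weyl, Mirsky, Eckart–Young and von Neumann, we use the following facts.

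- **(F1)** A 1-Lipschitz function of a standard Gaussian vector deviates from its median by more than $z$ with probability at most $2e^{-z^2/2}$. In particular, $r$ is subgaussian.
- **(F2)** An $n\times n$ matrix of i.i.d. centered entries, with a fixed law of finite fourth moment, has norm $O(\sqrt n)$ whp [15]. For independent centered entries bounded by one, the norm is at most $C\sqrt n$ with probability at least $1-2e^{-n}$ [16].
- **(F3)** (Hanson–Wright [16].) If $\zeta$ has $n$ independent entries distributed as $r-m$, and $\|M\|\le1$, then $\Pr(|\zeta^TM\zeta-v\,\mathrm{Tr}M|>z)\le2e^{-c\min(z^2/n,z)}$.
- **(F4)** (Dudley [16].) Let $\mathcal T$ be a subset of a Euclidean unit ball that contains $0$ and has $\eta$-nets of size $(C/\eta)^M$ for $0<\eta<1$, where $M\geq1$. If $\zeta$ has independent entries distributed as $r-m$, then $\sup_{w\in\mathcal T}\langle\zeta,w\rangle\le C\sqrt M$ with probability at least $1-2e^{-M}$.
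- **(F5)** The $\ell\times\ell$ matrices with rank at most $D$ and $\|X\|_2\le1$ have $\eta$-nets of size $(C/\eta)^{C\ell D}$ [17]. The complex case follows from the real one.

The row-removal computations below are the usual resolvent method for sample covariance matrices [18].

**Proof of Theorem 1.** Define the $n\times n$ matrices
$$a_{xy}=\sqrt{p_xT_{xy}},\qquad b_{xy}=r_{xy}/n,\qquad b_0=mJ/n,\qquad \xi_{xy}=r_{xy}-m.$$
For an operator $B$ with blocks $B_{xy}:\mathcal K_y\to\mathcal H_x$, let $N(B)$ be the matrix with entries $\|B_{xy}\|_2$. Call $A$ a *lift* if $N(A)=a$. Let $\lambda_i(A)=\sigma_i(A)^2$ be the eigenvalues of $AA^\dagger$ in decreasing order, and let $S(A)=-\sum_i\lambda_i\ln\lambda_i$. Since $aa^T$ is the weighted Gram matrix of the states (2), $S(a)=C_q$.

By (1), every model gives a lift
$$A_{xy}=\sqrt{p_x}\,\rho_x^{1/2}F_y^{1/2},\qquad (AA^\dagger)_{xx'}=\sqrt{p_xp_{x'}}\,\rho_x^{1/2}\rho_{x'}^{1/2}. \tag{4}$$
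The operator $AA^\dagger$ has the same nonzero spectrum as $\rho$. So $S(A)$ is the entropy of the model, and it suffices to minimize over lifts.

Given a lift, write a pair of top singular vectors as $(s_x\alpha_x)_x$ and $(s'_y\beta_y)_y$. Here $s_x,s'_y\ge0$, and $\alpha_x,\beta_y$ are unit vectors. We identify any scalar matrix $X$ with the block operator $(X_{xy}|\alpha_x\rangle\langle\beta_y|)$. Set $U_{xy}=A_{xy}/a_{xy}$ and
$$\theta_{xy}=\big\|U_{xy}-|\alpha_x\rangle\langle\beta_y|\big\|_2^2=2-2\,\mathrm{Re}\langle\alpha_x|U_{xy}|\beta_y\rangle\in[0,4],$$
$$\delta^2=\|A-a\|_2^2=\sum a_{xy}^2\theta_{xy},\qquad \kappa=\lambda_1(a)-\lambda_1(A).$$
We establish nine observations. The first seven deal with small $\kappa$, and the last two with the rest.

**1.** *Whp the following hold.*

- *$\|\xi\|\le C\sqrt n$, and $np_x=1+o(1)$ uniformly in $x$.*
- *$a=db$ for a diagonal matrix $d$ with $\|d-1\|\le C\sqrt{\ln n/n}$, and $\|a-b\|_2\le C/\sqrt n$.*
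- *$\|a-b_0\|\le C/\sqrt n$. Hence $\sigma_1(a)=m+O(n^{-1/2})$ and $\lambda_2(a)\le C/n$.*
- *The positive top singular vectors $u,u'$ of $a$ have all entries $(1+o(1))/\sqrt n$.*

**Proof:** The bound on $\xi$ is (F2). By Bernstein's inequality, all row and column sums of $(r_{xy})$ are $(m+o(1))n$, and those of $(r_{xy}^2)$ are $n+O(\sqrt{n\ln n})$. Let $W_x=\sum_yr_{xy}^2$. Chebyshev's inequality gives $\sum_x(W_x/n-1)^2\le C$ whp. The matrix $X=T-J/n$ has entries
$$X_{xy}=\frac{r_{xy}^2-1}{W_x}+\Big(\frac1{W_x}-\frac1n\Big),$$
so $\|X\|\le C/\sqrt n$ by (F2).

Stationarity reads $np-\mathbf 1=nX^Tp$. This gives $\|p\|_2\le2/\sqrt n$ and then $\|np-\mathbf 1\|_2\le C$. Writing the right side as $X^T\mathbf 1+X^T(np-\mathbf 1)$ gives $\max_x|np_x-1|\le C\sqrt{\ln n/n}$.

Since $d_x^2=n^2p_x/W_x$, the same two bounds hold for the vector $(d_x-1)_x$. Thus $\|a-b\|_2^2=\sum_x(d_x-1)^2W_x/n^2\le C/n$, and the third item follows.

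Consequently $u$ and $u'$ are within $o(1)$ of $\mathbf 1/\sqrt n$ in Euclidean norm. Every row and column of $a$ has sum $m+o(1)$ and Euclidean norm $O(n^{-1/2})$. The last item follows from $\sigma_1u=au'$ and $\sigma_1u'=a^Tu$. ∎

We work on this event from now on.

**2.** *Every lift satisfies $\kappa\ge0$ and $n^{-1}\sum a_{xy}\theta_{xy}\le C\kappa$.*

This is a quantitative form of the largest-eigenvalue comparison used in Ref. [7].

**Proof:** From $\sigma_1(A)=\sum s_xs'_ya_{xy}(1-\theta_{xy}/2)$ we get
$$\sigma_1(a)-\sigma_1(A)=\big[\sigma_1(a)-s^Tas'\big]+\frac12\sum s_xs'_ya_{xy}\theta_{xy}.$$
The gap between $\sigma_1(a)$ and $\sigma_2(a)$ makes the bracket at least $c(\|s-u\|_2^2+\|s'-u'\|_2^2)$. Both terms are thus nonnegative, and their sum is at most $C\kappa$.

It follows that at most $Cn\kappa$ rows have $s_x<1/(2\sqrt n)$, and likewise for columns. Each such row or column contributes at most $C/n$ to $n^{-1}\sum a_{xy}\theta_{xy}$. On all other entries $1/n\le4s_xs'_y$, so these contribute at most $C\kappa$. ∎

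**3.** *Whp the following holds for all spaces $\mathcal H_x,\mathcal K_y$, all unit vectors $\alpha_x,\beta_y$, and all integers $D\ge1$, $k\ge48$. If $B$ has rank at most $D$ and $R=\|B-b_0\|_2$, then*
$$\langle\xi/n,\,N(B)-b_0\rangle\le C\big(R^2/k+k^2D/n\big). \tag{5}$$

**Proof:** First suppose that all blocks are $\ell\times\ell$, and that $\alpha_x,\beta_y$ are the first basis vectors. Consider the scalar matrices
$$N(zb_0+X)-zb_0,\qquad 0\le z\le\sqrt n,\quad \|X\|_2\le1,\quad \mathrm{rank}\,X\le D+1.$$
They lie in the unit ball and depend 2-Lipschitz continuously on each of $z$ and $X$. By (F5) and (F4), their inner products with $\xi$ are at most $C\sqrt{\ell nD}$, except with probability $2e^{-\ell nD}$. These probabilities sum to $o(1)$ over all $\ell,D\ge1$. Taking $z=1/\max(R,n^{-1/2})$ and $X=z(B-b_0)$ gives
$$\langle\xi/n,N(B)-b_0\rangle\le C\sqrt{\ell D/n}\,(R+n^{-1/2}). \tag{6}$$

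We remove the dependence on $\ell$ by a random projection in the style of Johnson and Lindenstrauss. Since $B$ has finite rank, we may assume that all spaces are finite dimensional. Define $P_x:\mathcal H_x\to\mathbb C\oplus\mathbb C^k$ to send $\alpha_x$ to $1\oplus0$, and to map $\alpha_x^\perp$ to $\mathbb C^k$ by a matrix of independent complex Gaussians of variance $(1+48/k)/k$. Define $P'_y$ on $\mathcal K_y$ in the same way, independently. The operator with blocks $\tilde B_{xy}=P_xB_{xy}P_y'^\dagger$ has rank at most $D$, and $\mathbb E\|\tilde B-b_0\|_2\le2R$. Expectations here are over the projections only.

Fix a block. Put $N=\|B_{xy}\|_2$, $w^2=N^2-|\langle\alpha_x|B_{xy}|\beta_y\rangle|^2$ and $Y=\|\tilde B_{xy}\|_2^2$. After one Gaussian projection, a squared Hilbert–Schmidt norm has second moment at most $1+1/k$ times its squared mean. After two, the factor is at most $1+3/k$. Apply this to the three corners of $B_{xy}$ that make up $w^2$. It gives
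$$N^2+48w^2/k\le\mathbb EY\le N^2+144w^2/k,\qquad \mathrm{Var}\,Y\le48w^4/k.$$
Suppose $N>0$, since otherwise $Y=0$. By Hölder's inequality,
$$(\mathbb E\sqrt Y)^2\ge\frac{(\mathbb EY)^3}{\mathbb EY^2}\ge\mathbb EY-\frac{\mathrm{Var}\,Y}{\mathbb EY}\ge N^2.$$
Let $R_{xy}=\|(B-b_0)_{xy}\|_2$. We have $w\le\min(N,R_{xy})$ and $m/n\le N+R_{xy}$, so $w^2/N\le2nR_{xy}^2/m$. With Jensen's inequality,
$$0\le\mathbb E\sqrt Y-N\le\frac{72w^2}{kN}\le\frac{144\,nR_{xy}^2}{mk}.$$
Because $\xi_{xy}\ge-m$, this yields $\langle\xi/n,N(B)-\mathbb EN(\tilde B)\rangle\le144R^2/k$. Now apply (6) to $\tilde B$ with $\ell=k+1$, average, and use $R\sqrt{kD/n}\le R^2/k+k^2D/n$. ∎

Next we resolve the entropy into scales. Put
$$\Psi_t(A)=\sum_i\min(\lambda_i(A),t)=\min_{D\ge0}\Big(tD+\sum_{i>D}\lambda_i(A)\Big),\qquad \Delta_t=\Psi_t(A)-\Psi_t(a).$$
Since $\int_0^1\min(\lambda,t)\,dt/t=\lambda-\lambda\ln\lambda$, we have
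$$S(A)-S(a)=\int_0^1\Delta_t\,\frac{dt}t. \tag{7}$$

**4.** *Let $t_1=K_1/n$, with $K_1$ a sufficiently large constant. Whp every lift satisfies*
$$\Delta_t\ge\min\{\kappa,\ t/2,\ (\lambda_1(a)-t)_+\}-\frac{C\delta^2}{\sqrt{nt}}\qquad(t_1\le t\le1), \tag{8}$$
$$\Delta_t\ge-C\min\{nt,(nt)^{-1/2}\}\qquad(0<t\le1). \tag{9}$$

**Proof:** Let $B$ be the truncation of $A$ to its $D\ge1$ largest singular values, and write $N=N(B)$. Since $\|A-B\|_2\le\|A-b_0\|_2$,
$$R^2\le2\langle A-b_0,B-b_0\rangle\le2\big(\delta+\sqrt{D+1}\,\|a-b_0\|\big)R.$$
Hence $R\le2\delta+C\sqrt{D/n}$.

Write $B_{xy}=N_{xy}\hat B_{xy}$ with $\|\hat B_{xy}\|_2=1$. Block by block,
$$\|A-B\|_2^2=\|a-N\|_2^2+\sum a_{xy}N_{xy}\|U_{xy}-\hat B_{xy}\|_2^2.$$
Expand the first term about $b_0$. Use $\|a-b_0\|_2^2\ge1-\lambda_1(a)$, the decomposition $a-b_0=\xi/n+(a-b)$, the bound $\|a-b\|_2^2\le C/n$, and (5). We obtain
$$\sum_{i>D}\lambda_i(A)\ge1-\lambda_1(a)+\frac12\|N-b_0\|_2^2+\sum a_{xy}N_{xy}\|U_{xy}-\hat B_{xy}\|_2^2-C\Big(\frac{\delta^2}k+\frac{k^2D}n\Big). \tag{10}$$

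For $t\ge t_1$ we have $\Psi_t(a)=1-(\lambda_1(a)-t)_+$. In the minimum defining $\Psi_t(A)$, the choices $D=0$ and $D=1$ exceed this by at least $(\lambda_1(a)-t)_+$ and $\kappa$ respectively. For $D\ge2$ use (10) with $k=\lfloor\sqrt{nt/(4C)}\rfloor$, which is at least $48$ for large $K_1$. Since $t(D-1)-tD/4\ge t/2$, this proves (8).

For $t\ge t_1$, (9) follows because $\delta\le2$. For $t<t_1$ it follows from $\Psi_t(a)\le\min(nt,1)$. ∎

For $\tau>0$ let $\gamma(\tau)$ be the positive root of $\gamma(1+v\gamma/\tau)=1$. It satisfies $\gamma(\tau)\le\sqrt{\tau/v}$. Put $\gamma_x(t)=t[(bb^T+t)^{-1}]_{xx}$.

**5.** *Fix $K$, and take any deterministic set of at most $n$ values $\tau\in[n^{-1/6},K]$. Whp $\gamma_x(\tau/n)=(1+o(1))\gamma(\tau)$, uniformly over these values and over $x$.*

**Proof:** Let $b^{(x)}$ be $b$ with row $x$ set to zero. Put $Q_x(t)=t(b^{(x)T}b^{(x)}+t)^{-1}$ and $r_x=(r_{xy})_y$. For any complex $t\ne0$ at which the inverses exist, the Sherman–Morrison formula gives
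$$\frac1{\gamma_x(t)}=1+\frac{r_x^TQ_xr_x}{n^2t},\qquad [b(b^Tb+t)^{-1}]_{xy}=\frac{\gamma_x(t)\,(r_x^TQ_x)_y}{nt}. \tag{11}$$

Let $\Omega_x$ be the event $\|b^{(x)}-b_0\|\le C/\sqrt n$. It is independent of $r_x$, and it holds for all $x$ on the event of observation 1. On $\Omega_x$ we have $b^{(x)T}b^{(x)}\mathbf 1=m^2\mathbf 1+w$ with $\|w\|_2\le C$. Hence $(m^2+t)Q_x\mathbf 1=t\mathbf 1-Q_xw$, and for large $n$
$$\|Q_x\mathbf 1\|_2\le C\quad\text{whenever }\|Q_x\|\le2\text{ and }|t|\le K/n. \tag{12}$$

Now let $t=\tau/n$, so that $0\le Q_x\le1$. Let $\bar\gamma$ be the average of the $\gamma_x(t)$. Since $b$ is square, interlacing gives $\mathrm{Tr}\,Q_x=n\bar\gamma+O(1)$. By (12), replacing $r_x$ by $r_x-m\mathbf 1$ changes $r_x^TQ_xr_x$ by $O(\sqrt n)$. By (F3) and a union bound, whp
$$\frac1{\gamma_x}=1+\frac{v\bar\gamma+O(n^{-1/3})}\tau=\big(1+O(n^{-1/6})\big)\Big(1+\frac{v\bar\gamma}\tau\Big)$$
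for all $x$ and all the chosen $\tau$. Thus $\gamma_x=(1+o(1))\bar\gamma$ and $\bar\gamma(1+v\bar\gamma/\tau)=1+o(1)$, which gives the claim. ∎

Fix $K_1$ so large that, in addition, $\lambda_2\le t_1/4$ for $a$, for $b$, and for $b^{(x)}$ on $\Omega_x$. Let $G$ be the matrix obtained from $a$ by replacing each singular value $\sigma$ by $\sigma\ln_+(t_1/\sigma^2)$. Then $2G$ is the gradient at $a$ of the part $t\le t_1$ of (7). To exclude even a single useful sign change, we need to control its entries. Put $H_{xy}=n(a_{xy}+|G_{xy}|)$.

**6.** *There is a constant $C_0$ such that, for every $\eta>0$, with probability at least $1-\eta-o(1)$,*
$$n^{-2}\sum\exp(H_{xy}^2/C_0)\le C_\eta, \tag{13}$$
*where $C_\eta$ does not depend on $n$.*

**Proof:** For $0<\lambda\le t_1/4$, Cauchy's formula gives
$$\ln\frac{t_1}\lambda=\int_0^{t_1}\frac{dt}{\lambda+t}-\frac1{2\pi i}\oint_{|t|=t_1/2}\frac{\ln(1-t/t_1)}{\lambda+t}\,dt.$$
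At $\lambda=\lambda_1(a)$ the right side is $O(1/n)$. Write $M_t(a)=a(a^Ta+t)^{-1}$. For $t>0$ its norm is at most $1/(2\sqrt t)$, so the range $t\le n^{-2}$ contributes at most $1/n$. Therefore
$$\Big\|G-\int M_t(a)\,d\nu(t)\Big\|\le C/n,$$
where $\nu$ is a complex measure on the segment $[n^{-2},t_1]$ and the circle, with $|d\nu|\le|dt|$. On its support, $|\lambda+t|\ge\max(\lambda,|t|)/2$ for every squared singular value $\lambda$ of $a$, $b$ or $b^{(x)}$.

We first replace $a$ by $b$. The resolvent identity gives
$$M_t(a)-M_t(b)=\big[(d-1)-M_t(a)a^T(d-d^{-1})\big]M_t(b),$$
which has norm at most $C\|d-1\|/\sqrt{|t|}$. So $X=n\int(M_t(a)-M_t(b))\,d\nu$ has norm at most $C\sqrt{\ln n}$. It follows that $\max|X_{xy}|^2\le C\ln n$ and $n^{-2}\sum|X_{xy}|^2\le C\ln n/n$. Since $e^z\le1+ze^z$, we get $n^{-2}\sum\exp(|X_{xy}|^2/C)\le2$ for a large enough $C$.

Next we bound $\gamma_x$. It is increasing on the positive axis. Observation 5 on a dyadic grid therefore shows that whp, on the whole segment,
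$$\gamma_x(t)\le g(t):=C\max(nt,n^{-1/6})^{1/2}.$$
On the circle, $|\gamma_x(t)|\le g(t):=2$. The function $g$ is deterministic, and $\int g(t)|d\nu|/|t|\le C$. By (11), whp
$$n\Big|\int M_t(b)_{xy}\,d\nu\Big|\le Y_{xy}:=\int 1_{\Omega_x}\,\big|(r_x^TQ_x(t))_y\big|\;g(t)\frac{|d\nu|}{|t|}.$$

Condition on the rows other than $x$. On $\Omega_x$, the variable $(r_x^TQ_x)_y$ is a linear form in independent subgaussian variables. Its coefficient vector has norm at most $2$, and its mean is bounded by (12). So its subgaussian norm is at most $C$. By the triangle inequality, the same holds for $Y_{xy}$.

Finally, $H_{xy}\le C+2r_{xy}+|X_{xy}|+Y_{xy}$ whp. Markov's inequality, applied to the exponential moments of $r_{xy}^2$ and $Y_{xy}^2$, proves (13). ∎

**7.** *For every $\eta>0$ there is $\kappa_0>0$ such that, with probability at least $1-\eta-o(1)$, every lift with $0<\kappa\le\kappa_0$ has $S(A)>S(a)$.*

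**Proof:** Take $\kappa_0\le m^2/8$ and put $L=\ln\min(1/\kappa,n)$. The minimum in (8) equals $\kappa$ for $\max(2\kappa,t_1)\le t\le m^2/2$. Hence
$$\int_{t_1}^1\Delta_t\,\frac{dt}t\ge\kappa(L-C)-C\delta^2.$$

For the other scales let $\phi(\sigma)=\int_0^{t_1}\min(\sigma^2,t)\,dt/t$. Then $\phi'(\sigma)=2\sigma\ln_+(t_1/\sigma^2)$ is continuous, and $\phi''\ge-4$ wherever it exists. So $\phi(\sigma)+2\sigma^2$ is convex. Its tangent inequality at each $\sigma_i(a)$, combined with von Neumann's trace inequality and $\|A\|_2=\|a\|_2$, gives
$$\int_0^{t_1}\Delta_t\,\frac{dt}t\ge\langle2G+4a,A-a\rangle=-\sum G_{xy}a_{xy}\theta_{xy}-2\delta^2.$$
Adding the two ranges,
$$S(A)-S(a)\ge\kappa(L-C)-\frac Cn\sum H_{xy}a_{xy}\theta_{xy}.$$

By observation 2, entries with $H_{xy}^2\le3C_0L$ contribute at most $C\kappa\sqrt L$ to the last term. If $\kappa<1/n$, then $L=\ln n$, and (13) leaves no other entries for large $n$. If $\kappa\ge1/n$, use $a_{xy}\theta_{xy}\le4H_{xy}/n$. By (13), the other entries then contribute at most
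$$Cn^{-2}\sum_{H_{xy}^2>3C_0L}H_{xy}^2\le CC_\eta e^{-L}=CC_\eta\kappa.$$
In both cases
$$S(A)-S(a)\ge\kappa\big(L-C\sqrt L-C-CC_\eta\big).$$
This is positive when $\kappa_0$ is small and $n$ is large. ∎

For the remaining lifts we use
$$\Phi_\tau(X)=\frac1n\sum_i\frac{\lambda_i(X)}{\lambda_i(X)+\tau/n}.$$
By Mirsky's inequality, $\sqrt{\tau\Phi_\tau}$ is 1-Lipschitz for $\|\cdot\|_2$. By interlacing, a perturbation of rank $D$ changes $\Phi_\tau$ by at most $D/n$. Observations 1 and 5 show that, for each fixed $\tau$, whp
$$\Phi_\tau(a)=1-\gamma(\tau)+o(1). \tag{14}$$

**8.** *Let $\mathcal V$ be a deterministic family of at most $\exp(Cn^{3/2}\ln n)$ finite block matrices $V$, each with $\|V_{xy}\|_2=1$ for all $x,y$. Let $Z_V$ have blocks $\xi_{xy}V_{xy}/n$. For fixed $\tau>0$, whp*
$$\Phi_\tau(Z_V)\ge1-\gamma(\tau)-o(1)\qquad\text{for all }V\in\mathcal V.$$

**Proof:** Fix $V$. Write $\Phi=\Phi_\tau(Z_V)$, $t=\tau/n$ and $\psi(z)=z/(1+z)$. Let $Z_x$ be the block rows of $Z_V$, and now put $Q_x=t(\sum_{x'\ne x}Z_{x'}^\dagger Z_{x'}+t)^{-1}$. The Schur complement formula and the subadditivity of $\psi$ give
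$$n\Phi=\sum_x\mathrm{Tr}\,\psi(Z_xQ_xZ_x^\dagger/t)\ge\sum_x\psi\Big(\frac{\xi_x^TM^{(x)}\xi_x}{n\tau}\Big),$$
where $\xi_x=(\xi_{xy})_y$ and $M^{(x)}_{yy'}=\mathrm{Tr}\,V_{xy}(Q_x)_{yy'}V_{xy'}^\dagger$.

The matrix $M^{(x)}$ is independent of $\xi_x$, and $0\le M^{(x)}\le1$. Moreover $V_{xy}^\dagger V_{xy}\le1$, and restoring row $x$ can only increase $\mathrm{Tr}(1-Q_x)$. Therefore
$$\mathrm{Tr}\,M^{(x)}\ge n-\mathrm{Tr}(1-Q_x)\ge n(1-\Phi).$$
By (F3), each quadratic form differs from $v\,\mathrm{Tr}M^{(x)}$ by $O(\sqrt n)$ in mean absolute value. So with probability greater than $1/2$,
$$\Phi-\psi\big(v(1-\Phi)_+/\tau\big)\ge-\frac C{\tau\sqrt n}.$$
The left side increases in $\Phi$ with slope at least one, and vanishes at $1-\gamma(\tau)$. The median of $\Phi$ is thus at least $1-\gamma(\tau)-o(1)$, uniformly in $V$.

As a function of the Gaussians that define the $r_{xy}$, the quantity $\sqrt{\tau\Phi}$ is $(C/n)$-Lipschitz. By (F1), it falls $n^{-1/8}$ below its median with probability at most $2\exp(-cn^{7/4})$. A union bound over $\mathcal V$ finishes the proof. ∎

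**9.** *Fix $\kappa_0>0$. Whp every lift with $\kappa\ge\kappa_0$ has $S(A)>S(a)$.*

**Proof:** Suppose that $\kappa\ge\kappa_0$ and $S(A)\le S(a)$. We first show that $U$ is close to a member of a small deterministic family.

By (7) and (9), the integral of $\Delta_t\,dt/t$ over $[n^{-1/4},n^{-1/8}]$ is at most $C$. Some $t$ in this interval therefore has $\Delta_t\le C/\ln n$. Let $B$ keep the $D$ singular values of $A$ with $\lambda_i>t$. Then
$$\sum_{i>D}\lambda_i(A)\le\Psi_t(A)\le1-\lambda_1(a)+o(1),\qquad 1\le D\le n^{1/4}.$$
Inequality (10) with $k=\lfloor n^{1/4}\rfloor$ gives
$$\|N-b_0\|_2=o(1),\qquad \sum a_{xy}N_{xy}\|U_{xy}-\hat B_{xy}\|_2^2=o(1).$$
For fixed $z>0$, whp all but a fraction $\Pr(r<2z)+o(1)$ of the entries have both $na_{xy}\ge z$ and $nN_{xy}\ge m/2$. Letting $z\to0$ shows that $\|U-\hat B\|_2=o(n)$. Hence $\|mU/n-B\|_2=o(1)$.

Factor $B$ as a product of two contractions through $\mathbb C^\ell$, where $\ell=\lfloor n^{1/4}\rfloor$. Each block of either factor has rank at most $\ell$. After enlarging the spaces $\mathcal H_x,\mathcal K_y$ if necessary and choosing bases in them, the factors consist of $2n$ matrices of size $\ell\times\ell$. Round their entries to precision $n^{-2}$, and call the resulting product $B'$. Then $\|B-B'\|_2=o(1)$.

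Let $V$ be $B'$ with every block normalized, using a fixed unit block in place of a zero block. The possible $V$ form a deterministic family of size at most $\exp(Cn^{3/2}\ln n)$. Also $\|mV/n-B'\|_2=\|N(B')-b_0\|_2=o(1)$, so $\|U-V\|_2=o(n)$. Now
$$(A-B-Z_V)_{xy}=(a-b)_{xy}U_{xy}+(mU/n-B)_{xy}+\xi_{xy}(U-V)_{xy}/n.$$
Each of the three terms defines an operator of Hilbert–Schmidt norm $o(1)$. For the last one, use Cauchy–Schwarz, $\|(U-V)_{xy}\|_2\le2$, and $n^{-2}\sum\xi_{xy}^4\le C$ whp. Observation 8 and (14) now give
$$\Phi_\tau(A)\ge\Phi_\tau(a)-o(1)\quad\text{for each fixed }\tau>0. \tag{15}$$

Fix a large $K$, put $t_0=K/n$, and split
$$-\lambda\ln\lambda=\lambda\ln(1+t_0/\lambda)-\lambda\ln(\lambda+t_0).$$
Summed over the spectrum, the first term is $\int_0^K\Phi_\tau\,d\tau$. Up to a multiple of $\lambda$, the second is $\int_0^1\min(\lambda,t)\,\omega(t)\,dt$, where $\omega(t)=(t+2t_0)/(t+t_0)^2$. Thus
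$$S(A)-S(a)=\int_0^K\big(\Phi_\tau(A)-\Phi_\tau(a)\big)d\tau+\int_0^1\Delta_t\,\omega(t)\,dt.$$

The functions $\Phi_\tau$ decrease in $\tau$, and $\Phi_\tau(a)\le1$. Applying (15) on arbitrarily fine finite grids shows that the first integral is at least $-o(1)$.

For the second, note that $1\le(t+t_0)\,\omega(t)\le2$. Use (8) on $[m^2/4,m^2/2]$ and (9) elsewhere. For large $n$ the integral is at least
$$\frac12\min\Big(\kappa_0,\frac{m^2}8\Big)-C\int_0^\infty\frac{dt}{\sqrt{nt}\,(t+t_0)}=\frac12\min\Big(\kappa_0,\frac{m^2}8\Big)-\frac{\pi C}{\sqrt K}.$$
Here $C$ does not depend on $K$. For large $K$ the right side is a positive constant, which contradicts $S(A)\le S(a)$. ∎

Combine observations 7 and 9, and let $\eta\to0$. Whp every lift with $\kappa>0$ has $S(A)>C_q$. If $\kappa=0$, observation 2 forces $\theta=0$, so that $A_{xy}=a_{xy}|\alpha_x\rangle\langle\beta_y|$ and $S(A)=C_q$. For a lift coming from a model, (4) then gives
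$$\rho_x=|\alpha_x\rangle\langle\alpha_x|,\qquad \langle\alpha_x|\alpha_{x'}\rangle=\sum_y\sqrt{T_{xy}T_{x'y}}=\langle S_x|S_{x'}\rangle.$$
So an isometry maps each $|S_x\rangle$ to $|\alpha_x\rangle$. A pure state is not a nontrivial average, so $\rho(\overleftarrow x)=\rho_x$ for almost every past ending in $x$. This proves Theorem 1.

The coefficient operator of any purification of $\sum p_xT_{xy}|xy\rangle\langle xy|$ is a lift, and the purification $\sum a_{xy}|xx\rangle|yy\rangle$ attains $S(a)$. This gives the statement about entanglement of purification.

**Proof of Theorem 2.** By Bernstein's inequality, whp $\langle S_x|S_{x'}\rangle=m^2+o(1)<1$ for all $x\ne x'$. The $n$ states of the chain are then distinct causal states, and $C_\mu=-\sum p_x\ln p_x=\ln n+o(1)$. For a Markov chain $\mathbf E=\sum p_xT_{xy}\ln(T_{xy}/p_y)$. Observation 1 and the law of large numbers give its stated limit.

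The numbers $n\lambda_i(a)$, $i\ge2$, are bounded. By (14), their empirical law converges in probability to the law of $vz$, where $z$ has the Marchenko–Pastur distribution of ratio one [18]. This distribution has $\mathbb Ez=1$ and $\mathbb E[z\ln z]=1/2$. Since $\lambda_1(a)=m^2+O(n^{-1/2})$,
$$C_q=-m^2\ln m^2+v\ln n-v\ln v-\frac v2+o(1),$$
as claimed.

Finally, take any classical model in the uniform ensemble, with state probabilities $q_1\ge q_2\ge\cdots$. It expresses $P_{xy}=p_xT_{xy}$ as a mixture of product distributions. Let $X$ be the contribution of its $D\le n$ most likely states. Then $X$ has rank at most $D$, and $0\le X\le P$ entrywise. So its trace norm is at most $\sqrt D\,\|P\|_2\le C\sqrt D/n$ whp.

Put $z=(D/n)^{1/4}$, and let $\chi_{xy}$ be the indicator of $r_{xy}^2\le z$. Its mean $z'=1-e^{-z}$ lies in $[z/2,z]$. By (F2), whp $\|\chi-z'J\|\le C\sqrt n$ for all $D\le n$. Since $P_{xy}\le2r_{xy}^2/n^2$,
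$$z'\sum_{j\le D}q_j=\langle z'J,X\rangle\le\langle\chi,P\rangle+C\sqrt{D/n}\le Cz^2.$$
Hence $\sum_{j\le D}q_j\le C(D/n)^{1/4}$. Because $q_j\le1/j$, the entropy of the model is at least
$$\sum_jq_j\ln j\ \ge\ \sum_{D=1}^{n-1}\Big(1-C(D/n)^{1/4}\Big)\ln\Big(1+\frac1D\Big)\ \ge\ \ln n-C.$$
This proves Theorem 2. ∎
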